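# A short proof of Flemming's range conditions for non-injective ℓ¹-regularization

Claude

*Autonomous unpublished manuscript*

**Key words:** sparsity promoting regularization, non-injective operator, variational source condition, range condition, weak sharp minima

**MSC:** 65J20, 47A52

**Abstract**

For ℓ¹-regularization, Flemming characterized the variational source condition with linear index function and constant $\beta\in(0,1]$ by range conditions on the adjoint operator, the error being the distance to the set of norm minimizing solutions. We give a short proof with the same constants. It needs no decomposition of ℓ¹ into cones and no subdifferential calculus: each implication follows from a single subgradient of a convex Lipschitz function.

We assume that nearest norm minimizing solutions exist. The original proof uses this too, it is true whenever the range of the adjoint lies in $c_0$, and an example shows that it cannot be dropped. Under the same assumption, Flemming's refinement for unique solutions and his sufficient condition for non-sparse solutions follow in a few lines each.

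## 1 Setting and notation

### 1.1 Setting

Consider a real Banach space $Y$, a bounded linear operator $A:\ell^1\to Y$, not necessarily injective, and an element $y^\dagger$ of its range. The method of ℓ¹-regularization approximates solutions of

$$A\,x=y^\dagger \tag{1.1}$$

by minimizers $x_\alpha^\delta$ of $\frac1p\|A\,x-y^\delta\|^p+\alpha\|x\|$, where $\|y^\delta-y^\dagger\|\le\delta$, $p\ge1$ and $\alpha>0$. We write $S$ for the set of solutions with smallest norm and $\|S\|$ for that norm. A variational source condition in the sense of [11] here takes the form

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+\varphi(\|A\,x-y^\dagger\|)\quad\text{for all }x\in\ell^1. \tag{1.2}$$

The function $\varphi$ is a concave index function, that is, concave, continuous and strictly increasing on $[0,\infty)$ with $\varphi(0)=0$. For suitably chosen $\alpha$, condition (1.2) gives the rate $\operatorname{dist}(x_\alpha^\delta,S)=\mathcal O(\varphi(\delta))$, see [6, Chapter 4].

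Rates under injectivity-type assumptions were obtained in [10, 2, 9]. Flemming [7] dispensed with such assumptions. His main result, [7, Theorem 4.3], characterizes (1.2) with $\varphi(t)=\gamma\,t$ by a family of conditions on the range $\mathcal R(A^*)$ of the adjoint. The proof covers ℓ¹ by translated cones, derives a formula for $\operatorname{dist}(\cdot,S)$ on each cone, and splits (1.2) into constrained minimization problems. These are then treated by computing a normal cone and four subdifferentials and applying the sum rule. In [8, Section 4.4] Flemming calls the proofs of [7] "quite technical". The alternative proposed there yields the existence of some $\varphi$, but not the characterization, and we know of no other proof of the latter.

Our proof replaces the piecewise formula for the distance by a lower bound that is valid on the whole space. The source elements then turn out to be ordinary Lagrange multipliers for a tilted ℓ¹-penalty, and the range conditions are read off by varying one component at a time. The converse is a sum of scalar inequalities. Since no cone restricts the variations, two of the range conditions come out as equalities for general $S$. In [7] this is shown only if $S$ is a single point, by a separate induction.

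Several ideas are borrowed. Estimating the distance to a convex set by normal vectors is the basic device in the theory of weak sharp minima of Burke and Ferris [5] and Burke and Deng [4]. The passage from an exact penalty to a multiplier is classical, see [1, 3]. In the converse direction we choose the sign pattern as in [7, Proposition 3.6], and our componentwise estimate descends from [2, Lemma 5.1], [9, Theorem 2.2] and the proof of [7, Theorem 6.1]. No result of these papers is used in the proofs below.

### 1.2 Sequence spaces

All sequences are real. We identify $\ell^1$ with the dual of the space $c_0$ of null sequences and $\ell^\infty$ with the dual of $\ell^1$, and we write $\langle\cdot,\cdot\rangle$ for duality pairings. The $k$-th unit sequence is $e^{(k)}$. By the Banach–Alaoglu theorem, closed balls in $\ell^1$ are weak\* compact.

### 1.3 Convex analysis

We need only the following standard form of the Hahn–Banach theorem. If $X$ is a real Banach space and $f:X\to\mathbb R$ is convex and Lipschitz with constant $c$, then $f$ has a *subgradient* at each $x\in X$, that is, some $\xi\in X^*$ with

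$$\langle\xi,z-x\rangle\le f(z)-f(x)\quad\text{for all }z\in X,$$

see [12, Proposition 1.11]. The right-hand side is at most $c\,\|z-x\|$, so $\|\xi\|\le c$.

## 2 Norm minimizing solutions

We work under the assumption

> **(N)** $S$ is non-empty, and for each $x\in\ell^1$ there is $x^\dagger\in S$ with $\|x-x^\dagger\|=\operatorname{dist}(x,S)$.

In [7] this property is derived from $\mathcal R(A^*)\subseteq c_0$. It is not repeated in the statement of [7, Theorem 4.3], but enters its proof through [7, Proposition 3.6]. Section 6 shows that the theorem fails if (N) is omitted.

**Proposition 2.1.** *If $\mathcal R(A^*)\subseteq c_0$, then* (N) *holds.*

*Proof.* By weak\* compactness of balls, every point of $\ell^1$ has a nearest point in every non-empty weak\* closed set. The solution set $L$ of (1.1) is weak\* closed, because it is described by the equations $\langle A^*\eta,x\rangle=\langle\eta,y^\dagger\rangle$, $\eta\in Y^*$. Hence the set $S$ of points in $L$ nearest to zero is non-empty. As the intersection of $L$ with a closed ball it is weak\* closed, too. □

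The rest of this section introduces the notation of [7] needed to state the theorem. The set $S$ is convex. For $z,\tilde z\in S$ we therefore have $\|z+\tilde z\|=\|z\|+\|\tilde z\|$, which forces $z_k\,\tilde z_k\ge0$ for all $k$. Let

$$I:=\{k\in\mathbb N: z_k\ne0\text{ for some }z\in S\}.$$

For $k\in I$ let $\sigma^S_k$ be the common sign of the non-zero $z_k$ with $z\in S$, and for $k\notin I$ let $\sigma_k^S:=0$.

By $\mathbb 1^S$ we denote the set of sequences with values in $\{-1,0,1\}$ that vanish outside $I$. For $\sigma\in\mathbb 1^S$ the set $S(\sigma)$ consists of those $x^\dagger\in S$ for which some $\xi\in\ell^\infty$ is normal to $S$ at $x^\dagger$, that is,

$$\langle\xi,z-x^\dagger\rangle\le0\quad\text{for all }z\in S, \tag{2.1}$$

and satisfies

$$\xi_k=\sigma_k\ \text{ if }\sigma_k\ne0,\qquad|\xi_k|<1\ \text{ if }\sigma_k=0,\ k\in I. \tag{2.2}$$

## 3 Characterization of the variational source condition

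From now on, as in [7], let $\beta\in(0,1]$, $\gamma>0$ and $\mu:=\frac{1-\beta}{1+\beta}$. The equivalence in the following theorem is [7, Theorem 4.3].

**Theorem 3.1.** *Assume* (N). *Then*

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+\gamma\,\|A\,x-y^\dagger\|\quad\text{for all }x\in\ell^1 \tag{3.1}$$

*holds if and only if every pair of $\sigma\in\mathbb 1^S$ and $x^\dagger\in S(\sigma)$ admits an $\eta\in Y^*$ with $\|\eta\|\le\frac\gamma{1+\beta}$ such that $w:=A^*\eta$ satisfies, for all $k$,*

$$\begin{aligned}
&\text{(a)}&|w_k|&\le\mu&&\text{if }k\notin I,\\
&\text{(b)}&\sigma_k\,w_k&\le\mu&&\text{if }k\in I,\ x_k^\dagger=0,\ \sigma_k\ne0,\\
&\text{(c)}&\sigma_k^S\,w_k&\le\mu&&\text{if }x_k^\dagger\ne0,\ \sigma_k=\sigma_k^S,\\
&\text{(d)}&\sigma_k^S\,w_k&\ge1&&\text{if }x_k^\dagger\ne0,\ \sigma_k=-\sigma_k^S.
\end{aligned} \tag{3.2}$$

*In this case $\eta$ can be chosen such that* (c) *and* (d) *hold with equality.*

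*Proof. Necessity.* Assume (3.1), let $x^\dagger\in S(\sigma)$, and take $\xi$ with (2.1) and (2.2). Put

$$m(x):=\sum_{k\in I}\xi_k\,x_k+\sum_{k\notin I}|x_k|.$$

Each $z\in S$ vanishes outside $I$, and $|\xi_k|\le1$ on $I$. With (2.1) we get

$$\|x-z\|\ge m(x-z)=m(x)-\langle\xi,z\rangle\ge m(x)-\langle\xi,x^\dagger\rangle=m(x)-m(x^\dagger).$$

So $\operatorname{dist}(x,S)\ge m(x)-m(x^\dagger)$, and (3.1) yields

$$\Omega(x^\dagger)\le\Omega(x)+\gamma\,\|A\,x-y^\dagger\|\quad\text{for all }x\in\ell^1 \tag{3.3}$$

for the tilted penalty

$$\Omega(x):=\|x\|-\beta\,m(x)=\sum_{k\in I}\bigl(|x_k|-\beta\,\xi_k\,x_k\bigr)+(1-\beta)\sum_{k\notin I}|x_k|.$$

Since $\beta\le1$, this penalty is non-negative and convex. The function

$$v(y):=\inf_{x\in\ell^1}\bigl(\Omega(x)+\gamma\,\|A\,x-y\|\bigr),\qquad y\in Y,$$

is therefore finite. It is convex and $\gamma$-Lipschitz, because the expression in parentheses is jointly convex in $(x,y)$ and $\gamma$-Lipschitz in $y$. Let $(1+\beta)\,\eta$ be a subgradient of $v$ at $y^\dagger$. Then $\|\eta\|\le\frac\gamma{1+\beta}$. We have $v(A\,x)\le\Omega(x)$ by definition and $v(y^\dagger)=\Omega(x^\dagger)$ by (3.3). Thus $w=A^*\eta$ satisfies

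$$(1+\beta)\,\langle w,x-x^\dagger\rangle\le v(A\,x)-v(y^\dagger)\le\Omega(x)-\Omega(x^\dagger)\quad\text{for all }x\in\ell^1. \tag{3.4}$$

Insert $x=x^\dagger+t\,e^{(k)}$ with $t\in\mathbb R$. For $k\notin I$ we obtain $(1+\beta)\,w_k\,t\le(1-\beta)\,|t|$, which is (a). For $k$ with $\sigma_k\ne0$ we obtain

$$\bigl((1+\beta)\,w_k+\beta\,\sigma_k\bigr)\,t\le|x_k^\dagger+t|-|x_k^\dagger|.$$

If $x_k^\dagger=0$, the choice $t=\sigma_k$ gives (b). If $x_k^\dagger\ne0$, the right-hand side equals $\sigma_k^S\,t$ for small $t$ of either sign. Hence $(1+\beta)\,w_k=\sigma_k^S-\beta\,\sigma_k$, which gives (c) and (d) with equality.

*Sufficiency.* Fix $x\in\ell^1$, let $x^\dagger$ be a nearest point in $S$, and put $h:=x-x^\dagger$. The convex 1-Lipschitz function $\operatorname{dist}(\cdot,S)$ has a subgradient $\xi$ at $x$. Then $\|\xi\|\le1$ and $\langle\xi,z-x\rangle\le-\|h\|$ for $z\in S$, so that

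$$\langle\xi,z-x^\dagger\rangle\le\langle\xi,h\rangle-\|h\|\le0\quad\text{for all }z\in S.$$

This is (2.1). The choice $z=x^\dagger$ also shows $\langle\xi,h\rangle=\|h\|$, that is, $\xi_k=\operatorname{sgn}h_k$ whenever $h_k\ne0$.

Set $\sigma_k:=\xi_k$ if $k\in I$ and $|\xi_k|=1$, and $\sigma_k:=0$ otherwise. Then $x^\dagger\in S(\sigma)$, and the hypothesis provides $\eta$ and $w=A^*\eta$. We claim that

$$\beta\,|h_k|+(1+\beta)\,w_k\,h_k\le|x_k|-|x_k^\dagger|\quad\text{for all }k. \tag{3.5}$$

We may assume $h_k\ne0$, so that $\sigma_k=\operatorname{sgn}h_k$ if $k\in I$.

- If $h_k\,x_k^\dagger<0$, then (d) gives $w_k\,h_k\le-|h_k|$. The left-hand side is at most $-|h_k|\le|x_k|-|x_k^\dagger|$.
- If $h_k\,x_k^\dagger\ge0$, then (a), (b) or (c) gives $w_k\,h_k\le\mu\,|h_k|$. The left-hand side is at most $|h_k|=|x_k|-|x_k^\dagger|$.

Summing (3.5) over $k$ we arrive at

$$\beta\operatorname{dist}(x,S)=\beta\,\|h\|\le\|x\|-\|S\|-(1+\beta)\,\langle\eta,A\,x-y^\dagger\rangle,$$

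and (3.1) follows from $(1+\beta)\,\|\eta\|\le\gamma$. □

**Remark 3.2.** The necessity part uses only $S\ne\emptyset$ instead of (N). It also explains the meaning of (3.2): inequality (3.4) is the classical source condition, a subgradient at $x^\dagger$ lying in $\mathcal R(A^*)$, for the penalty $\Omega$.

**Remark 3.3.** The simplification rests on the choice of $m$. In [7] the corresponding expression contains $\sigma$ in place of $\xi$. As $\sigma$ need not be normal to $S$, that expression is compared with the distance only on a cone, and this leads to the constrained problems.

The theory of weak sharp minima [4, 5] works on the whole space, but with the affine minorant $\langle\xi,x-x^\dagger\rangle$. For $k\notin I$ this gives only $|(1+\beta)\,w_k+\beta\,\xi_k|\le1$, which is weaker than (a). Keeping the absolute values outside $I$ gives (a) at all these indices with a single $\eta$, and it leaves $\Omega$ convex.

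## 4 A single norm minimizing solution

The equalities in Theorem 3.1 contain [7, Theorem 5.1].

**Corollary 4.1.** *Let $S=\{x^\dagger\}$. Then* (3.1) *holds if and only if every $\sigma\in\mathbb 1^S$ admits an $\eta\in Y^*$ with $\|\eta\|\le\frac\gamma{1+\beta}$ such that $w:=A^*\eta$ satisfies*

$$\begin{cases}
|w_k|\le\mu&\text{if }x_k^\dagger=0,\\
\sigma_k^S\,w_k=\mu&\text{if }x_k^\dagger\ne0,\ \sigma_k=\sigma_k^S,\\
\sigma_k^S\,w_k=1&\text{if }x_k^\dagger\ne0,\ \sigma_k=-\sigma_k^S.
\end{cases}$$

*Proof.* Assumption (N) is trivially true, and $\xi:=\sigma$ shows $S(\sigma)=\{x^\dagger\}$ for every $\sigma$. The set $I$ is the support of $x^\dagger$, so case (b) does not occur. Now apply Theorem 3.1. □

## 5 Solutions without sparsity

One more scalar estimate gives [7, Theorem 6.1].

**Theorem 5.1.** *Assume* (N) *and $r_n:=\sup_{z\in S}\sum_{k>n}|z_k|\to0$, and let $0<\gamma_n\to\infty$. Suppose that for all $n\in\mathbb N$, $\sigma\in\mathbb 1^S$ and $x^\dagger\in S(\sigma)$ there is $\eta\in Y^*$ with $\|\eta\|\le\frac{\gamma_n}{1+\beta}$ such that $w:=A^*\eta$ satisfies* (3.2) *for $k\le n$ and $|w_k|\le\mu$ for $k>n$. Then* (1.2) *holds with the concave index function*

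$$\varphi(t):=\inf_{n\in\mathbb N}\,(2\,r_n+\gamma_n\,t).$$

*Proof.* Given $x$, choose $x^\dagger$, $h$ and $\sigma$ as in the sufficiency part of Theorem 3.1. Fix $n$ and take the corresponding $\eta$. For $k\le n$ inequality (3.5) holds as before. For $k>n$ its left-hand side is at most $|h_k|\le|x_k|-|x_k^\dagger|+2\,|x_k^\dagger|$. Summation gives

$$\beta\operatorname{dist}(x,S)\le\|x\|-\|S\|+2\,r_n+\gamma_n\,\|A\,x-y^\dagger\|,$$

and taking the infimum over $n$ proves (1.2).

The function $\varphi$ is non-negative and concave, hence continuous on $(0,\infty)$. From $r_n\to0$ we get $\lim_{t\to0}\varphi(t)=0=\varphi(0)$. Strict monotonicity follows from $\varphi(t+s)\ge\varphi(t)+s\min_n\gamma_n$ for $s>0$. □

## 6 An example

We show that (N) cannot be weakened to $S\ne\emptyset$ in the sufficiency part of Theorem 3.1. The example is not needed for the proofs above.

**Example 6.1.** Let $a=(a_k)_{k\in\mathbb N}$ enumerate the rational numbers in $(-1,1)$ without repetition. Take $Y:=\mathbb R^2$ with the Euclidean norm and

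$$A\,x:=\Bigl(\sum_kx_k,\ \frac14\sum_ka_k\,x_k\Bigr),\qquad y^\dagger:=(1,0),\qquad\beta:=1,\qquad\gamma:=2.$$

Every solution has norm at least one, with equality exactly if it is non-negative. If $a_l=-a_k$, then $\frac12(e^{(k)}+e^{(l)})$ is such a solution. Hence $S$ is the set of non-negative solutions, $I=\mathbb N$ and $\sigma^S=(1,1,\ldots)$.

We first verify (3.2), where now $\mu=0$ and $\|\eta\|\le1$ is required. Let $x^\dagger\in S(\sigma)$ with $\xi$ as in (2.1) and (2.2). If case (d) occurs at no index, then $\eta=0$ works.

Otherwise there is $j$ with $x_j^\dagger>0$ and $\xi_j=-1$. For each $k\ne j$ we can choose $l$ and $t\in(0,1)$ with $a_j=t\,a_k+(1-t)\,a_l$. Then

$$x^\dagger+x_j^\dagger\,\bigl(t\,e^{(k)}+(1-t)\,e^{(l)}-e^{(j)}\bigr)\in S,$$

and (2.1) gives $t\,\xi_k+(1-t)\,\xi_l\le-1$. Since $\|\xi\|\le1$, this forces $\xi_k=-1$. Thus $\sigma=(-1,-1,\ldots)$, and (3.2) holds for $\eta=(1,0)$, because $A^*\eta=(1,1,\ldots)$.

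Nevertheless (3.1) fails at $x=e^{(k)}$ whenever $a_k\ne0$. Its right-hand side equals $\frac12|a_k|$, whereas

$$\|e^{(k)}-z\|\ge|\langle a,e^{(k)}-z\rangle|=|a_k|\quad\text{for all }z\in S.$$
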